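# OPTIMAL RETURNS OF STATIONARY PROCESSES IN COMMUTATIVE MULTIPLICATIVE LATTICES

Claude

*Autonomous unpublished manuscript*

## PREFACE

Brown and Strauch gave a recursion for the nondominated returns of a decision process whose criterion space is only partially ordered. This paper asks what that recursion produces when the same finitely many decisions are offered at every stage and the number of stages grows. The question is answered for returns that commute.

## SUMMARY

Consider a process with a fixed finite set of decisions and with returns in a commutative multiplicative lattice, or in any partially ordered commutative semigroup. We show that finitely many schedules generate the nondominated returns for all horizons, and that the number of these returns is eventually a quasi-polynomial in the horizon. Every integer-valued quasi-polynomial arises in this way, up to an added polynomial. When the decisions must follow a finite strongly connected directed graph, the quasi-polynomial law holds for all such returns and all endpoints if and only if the graph has no two vertex-disjoint cycles.

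## CONTENTS

1. Introduction
2. Definitions
3. The Problem
4. The Periodic Part
5. The Finite-State Case

References

## 1. INTRODUCTION

A stationary decision process is expected to settle into a pattern. For real additive returns on a finite strongly connected graph, the optimal return is eventually a linear function of the horizon plus a periodic one (see [2], Chap. 3). Brown and Strauch [3], and later Henig [7], allow partially ordered returns, so that the optimal return becomes a set of nondominated returns. As is observed after Theorem 3 of [3], the principle of optimality then holds only in a weak form. Multiplication can turn a strict inequality into an equality, so a dominated policy can become optimal when a further decision is appended. We ask whether the nondominated returns settle into a pattern nonetheless.

The closest results concern sums of sets. Khovanskii [9] proved that the number of $n$-fold products from a finite subset of a commutative semigroup is eventually a polynomial in $n$ (see [8] for extensions). This is the case in which no two distinct returns are comparable. The proof of Nathanson and Ruzsa [11] carries over when strict inequalities are preserved, since dominated policies then remain dominated. If instead the comparison of policies is definable in Presburger arithmetic, the count is eventually a quasi-polynomial by the general theory in [13]. Finally, for a translation-invariant preorder on $\mathbb N^k$ generated by *finitely many* inequalities, the maximal elements are the bottom configurations of a Petri net, and these are known to form a semilinear set [5, 10].

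A commutative multiplicative lattice need not meet any of these hypotheses, and we shall show that none of them is needed. The main step (Theorem 1) is that finitely many inequalities account for all dominated returns, even when the order itself is not finitely generated. This yields the schedules and the quasi-polynomial law (Theorem 3). Periodic terms appear only if strict inequalities can be lost, and they can then be prescribed at will (Theorem 4). We also determine the strongly connected transition graphs for which the law holds for all commutative returns (Theorem 5). The regularity is special to the optimal returns: an example shows that it fails for the second-best ones.

## 2. DEFINITIONS

Write $\mathbb N=\{0,1,2,\dots\}$.

**Definition.** An "ordered monoid" is a partially ordered set $S$ with a multiplication such that

1. multiplication is associative and commutative, and has an identity;
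2. $a\le b$ implies $ac\le bc$, for all $a,b,c\in S$.

It is called "strict" if, in addition,

3. $a<b$ implies $ac<bc$, for all $a,b,c\in S$.

The identity is only a convenience, since one can be adjoined and declared incomparable with all other elements. In a "regular multiplicative lattice" in the sense of [3], nonempty sets bounded above (below) have least upper (greatest lower) bounds, and an associative multiplication preserves these bounds on both sides. This implies condition 2, so our results apply to every commutative regular multiplicative lattice.

**Example A.** Euclidean space $E^d$ and its subgroup $\mathbb Z^d$, with addition and the componentwise order, are regular and strict.

**Example B.** Any finite chain with an associative, commutative, monotone multiplication is regular. The chain $\{0,1\}$ with $ab=\min(a,b)$ will be called a "bottleneck criterion." It is not strict.

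**Example C.** Any direct product of regular multiplicative lattices is regular, because bounds and products are computed componentwise.

**Example D.** Let $\preceq$ be any preorder on $\mathbb N^k$ such that $u\preceq v$ implies $u+w\preceq v+w$. Identifying $u$ with $v$ whenever $u\preceq v\preceq u$ gives a finitely generated ordered monoid.

For $T\subseteq S$, let $\max T$ be the set of maximal elements of $T$. A function on $\mathbb N$ is a "quasi-polynomial" if, for some $q\ge1$, it is a polynomial on each residue class modulo $q$. "Eventually" means for all sufficiently large arguments. A subset of $\mathbb N^k$ is "semilinear" if it is a finite union of sets of the form
$$\{u+m_1w_1+\dots+m_rw_r \mid m_1,\dots,m_r\in\mathbb N\},\qquad u,w_1,\dots,w_r\in\mathbb N^k,\ r\ge0 .$$

We use four published facts.

**(F1)** Every ascending chain of congruences on a finitely generated commutative monoid is eventually constant (Rédei [12]).

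**(F2)** The semilinear sets are exactly the sets definable in Presburger arithmetic, the first-order theory of $(\mathbb N,+,\le)$ (Ginsburg and Spanier [6]).

**(F3)** Every congruence on $\mathbb N^k$ is a semilinear subset of $\mathbb N^{2k}$. Every semilinear set is a finite *disjoint* union of sets of the displayed form, in each of which distinct $(m_1,\dots,m_r)$ give distinct points (Eilenberg and Schützenberger [4]).

**(F4)** If $I\subseteq\mathbb N^k$ and $I+\mathbb N^k\subseteq I$, then the number of points outside $I$ with coordinate sum $n$ is eventually a polynomial in $n$ (Stanley; see [8], Theorem 1.5).

Say that a pair $a<b$ in an ordered monoid $M$ "improves" $p$ if $p=ac\ne bc$ for some $c\in M$. In that case $p<bc$, so $p$ is not maximal.

**Theorem 1.** *In a finitely generated ordered monoid $M$ there are finitely many pairs $a_i<b_i$ such that every element outside $\max M$ is improved by one of them.*

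**Proof.** Suppose not. We can then choose pairs $a_1<b_1,\ a_2<b_2,\dots$ successively so that no $a_j$ is improved by an earlier pair. That is,
$$i<j\ \text{ and }\ a_ic=a_j\quad\text{imply}\quad b_ic=a_j. \tag{1}$$
Let $\pi:\mathbb N^k\to M$ be a surjective homomorphism, and choose $u_j,v_j$ with $\pi(u_j)=a_j$ and $\pi(v_j)=b_j$. Property (1) passes to subsequences. We may therefore assume that each coordinate of $u_j$, and each coordinate of $v_j$, is constant or strictly increasing in $j$. Let $w$ have entry 1 at the strictly increasing coordinates of $u_j$ and entry 0 elsewhere, and put $z=\pi(w)$.

We now use a device familiar from primary decomposition. The congruences $\{(p,q)\mid pz^t=qz^t\}$ increase with $t$, so by (F1) they coincide for all $t\ge T$, say. Denote this common congruence by $\equiv$. Then
$$\text{if } p\equiv q \text{ and both are multiples of } z^T,\text{ then } p=q. \tag{2}$$
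Indeed, write $p=p'z^T$ and $q=q'z^T$. We have $p'z^{2T}=q'z^{2T}$, and hence $p'z^T=q'z^T$.

Next, $a_i\equiv b_i$ for every $i$. To see this, take $c=\pi(u_{i+1}-u_i)$. Then $a_ic=a_{i+1}$, so $a_ic=b_ic$ by (1); and $c$ divides a power of $z$.

Finally, choose $i$ so large that $u_i\ge Tw$ coordinatewise. Put $j=i+1$ and $c=\pi(v_j-v_i)$. Then
$$a_ic\equiv b_ic=b_j\equiv a_j .$$
Both $a_ic$ and $a_j$ are multiples of $z^T$, so they are equal by (2). Now (1) gives $b_j=b_ic=a_j$, contrary to $a_j<b_j$. ∎

**Theorem 2.** *Let $M$ be an ordered monoid and $\pi:\mathbb N^k\to M$ a surjective homomorphism. Then $\pi^{-1}(\max M)$ is semilinear. Moreover, $\max M$ is a finite disjoint union of sets*
$$\{a\,c_1^{m_1}\cdots c_r^{m_r}\mid m_1,\dots,m_r\in\mathbb N\}, \tag{3}$$
*in each of which distinct exponent vectors give distinct elements.*

**Proof.** Write $u\sim v$ for $\pi(u)=\pi(v)$. This relation is Presburger definable by (F3) and (F2). Let $(u_i,v_i)$ represent the pairs of Theorem 1. Then $\pi(u)$ is maximal if and only if, for each of the finitely many $i$,
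$$\forall w\ \ (u\sim u_i+w\ \Rightarrow\ u\sim v_i+w).$$
The first assertion follows from (F2).

The lexicographic order is a definable well-ordering of $\mathbb N^k$. Hence the points of $\pi^{-1}(\max M)$ that are lexicographically least in their $\sim$-classes also form a semilinear set, and $\pi$ maps this set bijectively onto $\max M$. Decompose it by (F3) and apply $\pi$. ∎

Applied to Example D, Theorem 2 says that every translation-invariant preorder on $\mathbb N^k$ has a semilinear set of maximal elements. This extends the semilinearity of bottom configurations [5, 10] from Petri nets to systems with an arbitrary infinite set of rules, such as the "abstract model" of [1].

To count maximal elements we need a grading. Let $S$ be an ordered monoid, and order $S\times\mathbb N^d$ by putting $(s,\nu)\le(s',\nu')$ when $s\le s'$ and $\nu=\nu'$. We call $\nu$ the "degree" of $(s,\nu)$, and write $t^\nu=t_1^{\nu_1}\cdots t_d^{\nu_d}$.

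**Lemma 1.** *Let $M\subseteq S\times\mathbb N^d$ be generated by finitely many elements of nonzero degree, and put $M_\nu=\{s\mid(s,\nu)\in M\}$. Then $\sum_\nu|\max M_\nu|\,t^\nu$ is a finite sum of terms*
$$\frac{t^{\mu}}{(1-t^{\lambda_1})\cdots(1-t^{\lambda_r})},\qquad \mu\in\mathbb N^d,\quad \lambda_j\in\mathbb N^d\setminus\{0\}. \tag{4}$$

**Proof.** Each $M_\nu$ is finite, and $(s,\nu)\in\max M$ if and only if $s\in\max M_\nu$. In a set (3) no $c_j$ is the identity, so each $c_j$ has nonzero degree. Each such set therefore contributes one term (4). ∎

When $d=1$, all poles of (4) are roots of unity. Partial fractions then show that its coefficients are eventually given by a quasi-polynomial.

## 3. THE PROBLEM

A "stationary process" consists of a set of decisions $X=\{1,\dots,k\}$ and a return function $g$ from $X$ into an ordered monoid $S$. An $n$-stage policy is an element of $X^n$. Put
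$$F_n=\{g(x_n)\cdots g(x_1)\mid (x_n,\dots,x_1)\in X^n\},\qquad f(n)=|\max F_n| ,$$
where $F_0$ consists of the identity. A policy is "optimal" if its return lies in $\max F_n$. In this setting the recursion of [3] reads
$$\max F_n=\max\,[\,g(X)\cdot\max F_{n-1}\,],$$
and $f(n)$ is the number of returns it retains at stage $n$.

A "schedule" is a finite list of finite sequences of decisions, $(B_0;B_1,\dots,B_r)$. For each $(m_1,\dots,m_r)\in\mathbb N^r$ it produces the policy that performs $B_0$ once and then each $B_j$ in turn $m_j$ times.

**Theorem 3.** *Every stationary process has the following properties.*

*(a) There is an $N$, independent of $n$, such that each $p\in F_n\setminus\max F_n$ satisfies $p=ac<bc$ for some $m\le N$, some $a<b$ in $F_m$, and some $c\in F_{n-m}$.*

*(b) There are finitely many schedules that produce only optimal policies, and such that for each $n$ and each $p\in\max F_n$ exactly one choice of schedule and exponents produces an $n$-stage policy with return $p$.*

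*(c) The function $f$ is eventually a quasi-polynomial.*

**Proof.** Let $M\subseteq S\times\mathbb N$ be generated by the elements $(g(x),1)$, so that $M_n=F_n$. Comparable elements of $M$ have equal degree. Thus (a) is Theorem 1, with $N$ an upper bound for the degrees of the pairs. For (b), write each of the elements $a,c_1,\dots,c_r$ in (3) as a product of generators. Part (c) follows from Lemma 1. ∎

Part (a) concerns returns. To exhibit the improvement, it may be necessary to pass to another policy with the same return. The proof gives no bound for $N$ or for the period.

Budget constraints can be included. If decision $x$ consumes $\rho(x)\in\mathbb N$ units of a resource, apply Lemma 1 to the generators $(g(x),1,\rho(x))$. The number of nondominated returns among the $n$-stage policies consuming exactly $m$ units then has a rational generating function in two variables.

Commutativity cannot be omitted. Order the words in two letters first by length and then alphabetically; under concatenation they form a regular multiplicative lattice. Take the product of two copies with opposite alphabetical orders, and let $g(x)=(x,x)$ for each letter $x$. Then $f(n)=2^n$.

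## 4. THE PERIODIC PART

Call $\max F_n$ the first "layer" of $F_n$. Each later layer consists of the maximal elements of what remains after the earlier layers are removed. For comparison we first record what the argument of Nathanson and Ruzsa [11] gives in the strict case.

**Lemma 2.** *If $S$ is strict, then for each fixed $r$ the size of the $r$-th layer of $F_n$ is eventually a polynomial in $n$.*

**Proof.** Take $M$ as in the proof of Theorem 3, and let $\pi:\mathbb N^k\to M$ send the unit vectors to the generators. Let $I$ consist of those $u$ for which either $u$ is not lexicographically least in its $\sim$-class, or there is a chain $\pi(u)<p_1<\dots<p_r$ in $M$. Both properties persist when a vector is added to $u$, the second by strictness. The points outside $I$ with coordinate sum $n$ correspond bijectively to the elements of the first $r$ layers of $F_n$. Apply (F4), and subtract the count for $r-1$. ∎

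When the order is equality, Lemma 2 is Khovanskii's theorem. Without strictness, the next theorem shows that Theorem 3(c) places the only possible restriction on the periodic part of $f$.

**Theorem 4.** *For every integer-valued quasi-polynomial $Q$ there is a stationary process in one of the regular multiplicative lattices $\mathbb Z^D\times\{0,1\}^2$, with additive criteria and two bottleneck criteria, such that $f-Q$ is eventually a polynomial.*

**Proof.** For a finite set $A$ of integer vectors, let $nA$ denote the set of sums of $n$ elements of $A$, and let $\Sigma a$ denote the sum of the coordinates of $a$.

*Step 1.* Given finite nonempty sets $A,B\subseteq\mathbb Z^{D-1}$, take decisions with returns
$$(a,-\Sigma a;\,1,0)\quad(a\in A),\qquad (b,-\Sigma b;\,0,1)\quad(b\in B).$$
The additive part of every return has coordinate sum zero, so returns with different additive parts are incomparable. Fix $n\ge1$ and $x\in n(A\cup B)$. The bottleneck part $(1,0)$ accompanies $x$ exactly when $x\in nA$, and $(0,1)$ does so exactly when $x\in nB$. The only other possibility is $(0,0)$. Thus $x$ contributes two maximal returns if $x\in nA\cap nB$, and one otherwise:
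$$f(n)=|n(A\cup B)|+|nA\cap nB|. \tag{5}$$
The first term is eventually a polynomial by Khovanskii's theorem.

*Step 2.* Let $H\subseteq\mathbb N^e$ be the monoid generated by nonzero vectors $h_1,\dots,h_s$, and let $H_n$ be the set of its elements with coordinate sum $n$. Put $d_i=\Sigma h_i$. Adjoin $2s$ new coordinates, with unit vectors $u_i$ and $v_i$, and set
$$A=\{u_i,\ h_i-(d_i-1)u_i\mid 1\le i\le s\},\qquad B=\{v_i,\ h_i-(d_i-1)v_i\mid 1\le i\le s\}.$$
All new coordinates vanish on $nA\cap nB$. Consider a sum of $n$ elements of $A$ that uses $h_i-(d_i-1)u_i$ exactly $m_i$ times. Its new coordinates vanish if and only if it uses each $u_i$ exactly $m_i(d_i-1)$ times. In that case $n=\sum m_id_i$ and the sum is $\sum m_ih_i$. The same holds for $B$, so $nA\cap nB=H_n$.

*Step 3.* It remains to find such an $H$ with $|H_n|-Q(n)$ eventually a polynomial. Let $q$ be a period of $Q$, and let $d\ge1$ exceed its degree. Then
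$$\sum_{n\ge0}Q(n)t^n=\frac{P(t)}{(1-t^q)^d}\qquad\text{with }P\in\mathbb Z[t].$$
Put $\Phi=(1+t+\dots+t^{q-1})^d$. Adding $R\Phi$ to $P$, where $R\in\mathbb Z[t]$, adds $R/(1-t)^d$ to the series, and so changes its coefficients by an eventually polynomial function. First add $(1-P(0))\Phi$, and then add $K(t+\dots+t^K)\Phi$ with $K$ large. We may thus assume that
$$P=1+t^{r_1}+\dots+t^{r_L},\qquad L\ge1,$$
with positive exponents $r_l$, not necessarily distinct.

Identify monomials in $x_1,\dots,x_d,y_1,\dots,y_L$ with their exponent vectors. Let $G$ be the monoid generated by $x_1^q,\dots,x_d^q$. Let $H$ be the disjoint union of $G$, the sets $y_lx_1^{r_l-1}G$, and the set of all monomials of degree at least 2 in the $y$'s. This is a monoid. It is generated by the $x_i^q$, the $y_lx_1^{r_l-1}$, and the finitely many monomials of degree 2 or 3 in the $y$'s whose $x$-exponents are all less than $q$.

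The elements of $H$ of degree at most 1 in the $y$'s have generating function $P(t)/(1-t^q)^d$. The others have generating function $(1-t)^{-d-L}-(1+Lt)(1-t)^{-d}$, whose coefficients are eventually polynomial. ∎

Four decisions already make the leading coefficient oscillate. With $A=\{0,2\}$ and $B=\{1,3\}$, formula (5) gives $f(n)=3n+1$ for odd $n$ and $f(n)=\tfrac72n+2$ for even $n\ge2$.

The next example shows that Theorem 3(c), unlike Lemma 2, does not extend to the second layer. Fix an irrational $\alpha\in(0,1)$. Put $\chi(j)=1$ if $\lceil j\alpha\rceil-j\alpha>\frac12$, and $\chi(j)=0$ otherwise. Define
$$\sigma(n)=\sum_{j=0}^{n-1}(n-j)\chi(j).$$
Then $\sigma(n+1)-2\sigma(n)+\sigma(n-1)=\chi(n)$. The multiples of an irrational number are dense modulo 1, so $\chi$ takes both of its values infinitely often on every arithmetic progression. Hence $\sigma$ is not eventually a quasi-polynomial.

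In $E^2\times\{0,1\}$ take five decisions, with returns
$$(0,1;1),\quad(0,1;0),\quad(1,0;1),\quad(\alpha,1-\alpha;0),\quad(0,\tfrac12;0).$$
An $n$-stage policy that uses the last three decisions $i$, $j$, and $c$ times has additive part
$$p(i,j,c)=\bigl(i+j\alpha,\ n-i-j\alpha-\tfrac c2\bigr).$$
Distinct triples give distinct points, and
$$p(i,j,c)\le p(i',j',c')\iff 0\le(i'+j'\alpha)-(i+j\alpha)\le\tfrac12(c-c'). \tag{6}$$
The triples that occur are those with $i+j+c\le n$. The bottleneck value 1 is available exactly when $j=c=0$, and the value 0 exactly when $i\le n-1$.

By (6), the dominated returns are the $n$ returns $(p(i,0,0);0)$ together with all returns having $c\ge1$. The former lie in the second layer. A return with $c\ge2$ does not, since lowering $c$ by one gives a larger dominated return. A return with $c=1$ lies in the second layer exactly when $[\,i+j\alpha,\ i+j\alpha+\frac12\,]$ contains no integer, that is, when $\chi(j)=1$. (Here we use $\lceil i+j\alpha\rceil\le n-1$.) For each such $j\le n-1$ there are $n-j$ values of $i$. The second layer therefore has $n+\sigma(n)$ elements.

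## 5. THE FINITE-STATE CASE

Now let the available decisions depend on a state. Let $\Gamma$ be a finite directed graph, with loops and parallel arcs allowed, and let $g$ assign a return to each arc. The return $g(W)$ of a walk $W$ is the product of the returns of its steps, and $|W|$ is its length. For vertices $s$ and $s'$, let $F_n(s,s')$ be the set of returns of walks of length $n$ from $s$ to $s'$. A "cycle" is a closed walk of positive length with no repeated vertex apart from its ends.

**Theorem 5.** *If $\Gamma$ is strongly connected, the following are equivalent.*

*(a) Any two cycles of $\Gamma$ have a vertex in common.*

*(b) For every assignment of returns in an ordered monoid, and all $s,s'$, the number $|\max F_n(s,s')|$ is eventually a quasi-polynomial in $n$.*

*(c) The same holds for every assignment of returns in a commutative regular multiplicative lattice.*

**Proof.** Assume (a). Let $v$ be the number of vertices, and let $\mathcal W$ be the finite set of walks $W$ from $s$ to $s'$ with $v\le|W|<2v$. Every walk of length at least $v$ contains a cycle as a consecutive segment, and a cycle has length at most $v$. Repeated deletion of cycles therefore reduces any walk from $s$ to $s'$ of length at least $v$ to a member of $\mathcal W$.

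Conversely, each $W\in\mathcal W$ contains a cycle, and so by (a) it meets every cycle. Any collection of cycles, with repetitions allowed, can therefore be spliced into $W$.

Let $M\subseteq S\times\mathbb N^2$ be generated by the elements $(g(W),|W|,1)$ for $W\in\mathcal W$ and $(g(C),|C|,0)$ for cycles $C$. We have shown that $F_n(s,s')=M_{(n,1)}$ for $n\ge v$. Apply Lemma 1, and in each term (4) expand as geometric series the factors that involve $t_2$. The coefficient of $t_2^1$ is a finite sum of terms (4) in $t_1$ alone. This proves (b).

Clearly (b) implies (c).

Suppose finally that $C_1$ and $C_2$ are vertex-disjoint cycles. We construct returns that violate (c). For $N\ge1$ put $\beta(N)=2\cdot m!$, where $m\ge1$ is determined by $m!\le N<(m+1)!$. This function is nondecreasing.

Let $T_N$ consist of an absorbing element $\bot$ and the integer pairs $(l,w)$ with $1\le l\le N$ and $-l\beta(N)\le w\le l$. The product of two pairs is their sum, or $\bot$ if the first coordinate of the sum exceeds $N$. Make $\bot$ the least element, and put $(l,w)\le(l',w')$ if $l>l'$, or if $l=l'$ and $w\le w'$. This is a finite chain with an associative, commutative, monotone multiplication. By Examples A to C,
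$$S=\mathbb Z\times\prod_{N\ge1}T_N$$
is a commutative regular multiplicative lattice.

For a walk $W$, let $b(W)$ count its steps along arcs of $C_2$, and let $c(W)$ count its steps along arcs of neither $C_1$ nor $C_2$. Give an arc $x$ the return whose $\mathbb Z$-component is $-b(x)$ and whose $T_N$-component is $(1,\,b(x)-\beta(N)c(x))$. A walk $W$ of length $n\ge1$ then has $\mathbb Z$-component $-b(W)$. Its $T_N$-component is $(n,\,b(W)-\beta(N)c(W))$ for $N\ge n$, and $\bot$ for $N<n$.

Take $s=s'$ on $C_1$, and let $n$ be a positive multiple of $L=|C_1||C_2|$. The walk $O$ of length $n$ that stays on $C_1$ has $b=c=0$. For any closed walk $W$ of length $n$ at $s$, the inequality $g(W)\ge g(O)$ forces first $b(W)=0$ and then $c(W)=0$. Hence $g(O)$ is maximal. Since $\beta$ is nondecreasing, $g(W)\le g(O)$ holds exactly when $b(W)\le\beta(n)c(W)$. As $F_n(s,s)$ is finite, it follows that
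$$|\max F_n(s,s)|=1\iff b(W)\le\beta(n)c(W)\ \text{ for all such } W. \tag{7}$$

The two cycles are vertex-disjoint, so $b(W)>0$ implies $c(W)\ge1$. Thus the condition in (7) holds whenever $\beta(n)\ge n$, and in particular when $m!\le n\le2\cdot m!$.

On the other hand, strong connectivity provides a closed walk at $s$ that meets $C_2$. By repeating it, we may suppose that its length $\ell$ is a multiple of $L$. For $n\ge\ell$, splicing in copies of $C_2$ gives a walk of length $n$ with $b\ge n-\ell$ and $c\le\ell$. The condition in (7) therefore fails when $\ell(2\cdot m!+1)<n<(m+1)!$.

Both ranges of $n$ become arbitrarily long as $m$ grows. So for every $q\ge1$, along the multiples of $qL$, the number $|\max F_n(s,s)|$ equals 1 infinitely often and differs from 1 infinitely often. It is not eventually a quasi-polynomial. ∎

The last construction uses infinitely many criteria, and we do not claim the same classification when returns are confined to $E^d$. Two real criteria and two states are, however, enough for the law to fail.

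Take $\alpha$, $\chi$, and $\sigma$ as in Section 4. At state $s$ place two loops, with returns $(1,0)$ and $(0,1)$. At state $u$ place one loop, with return $(\alpha,1-\alpha)$. Give the arc from $s$ to $u$ the return $(0,1)$, and the arc from $u$ to $s$ the return $(0,\frac12)$. Then $F_n(s,s)$ consists of the points $p(i,j,c)$ with $i+j+2c\le n$, subject to $j=0$ when $c=0$.

By (6), the $n+1$ points with $c=0$ are maximal, and every point with $c\ge2$ lies below one of them. A point with $c=1$ is maximal exactly when $\chi(j)=1$. Hence for $n\ge1$,
$$|\max F_n(s,s)|=n+1+\sigma(n-1),$$
which is not eventually a quasi-polynomial.
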